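\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[title]{appendix}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\Snp}{\mathcal{S}_{n,p}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\Xinit}{X_{\mathrm{init}}}
\newcommand{\hL}{\hat{L}}
\newcommand{\zz}{^{\top}}
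\newcommand{\sym}{\operatorname{sym}}
\newcommand{\gap}{\mathtt{StaGap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\begin{document}

\title{A Short Convergence Proof of Variance-Reduced Stochastic
Gradient Tracking under Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm VRSGT of Wang and Liu minimizes a finite sum over a network
under orthogonality constraints without orthonormalizing its iterates.
Their main theorem gives the rate $O(1/k)$ for the expected stationarity gap.
We give a short and self-contained proof of this theorem, valid for every
stepsize and penalty parameter that the original statement allows.
The network average is treated as an inexact gradient method for the objective
composed with the polar projection. Its error is governed by scalar recursions,
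which are used once to bound the iterates and once in mean square to obtain the
rate. No penalized merit function and no external convergence theorem is needed.
The proof also corrects the constant in the original bound.
\end{abstract}

\section{Introduction}

We consider $d$ agents, indexed by $[d]:=\{1,\dotsc,d\}$, that cooperate over a
connected network to solve
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{X\in\Rnp}\quad & f(X):=\frac1d\sum_{i=1}^d f_i(X)\\
\mathrm{s.\,t.}\quad & X\zz X=I_p .
\end{aligned}
\end{equation}
The feasible set is the Stiefel manifold $\Snp$. Agent $i$ has access only to
$f_i=\frac1l\sum_{j=1}^l f_i^{[j]}$, the mean loss over its $l$ samples.
Principal component analysis of data stored at several sites is a typical instance.

For this problem Wang and Liu \cite{WL} introduced the variance-reduced
stochastic gradient tracking algorithm (VRSGT). Their main result
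\cite[Theorem 3.1]{WL} bounds the smallest expected stationarity gap within $K$
outer iterations by $C/(\sqrt l K)$. Our purpose is to give a simpler proof of it.
All references to \cite{WL} are to the arXiv preprint of August 2022.

\subsection{Decentralized Formulation}

Each agent holds its own matrix $X_i\in\Rnp$, and these form the blocks of
$\bfX=[X_1\zz,\dotsc,X_d\zz]\zz$. A round of communication replaces $\bfX$ by
$\bfW\bfX$, where $\bfW=W\otimes I_n$ and $W\in\mathbb{R}^{d\times d}$ is a mixing
matrix. We write $J=\mathbf{1}_d\mathbf{1}_d\zz/d$.

\begin{assumption}\label{asp:network}
$W$ is a symmetric doubly stochastic matrix whose off-diagonal entries vanish
outside the links of the network, and $\lambda:=\norm{W-J}_2<1$.
\end{assumption}

In \cite{WL} the inequality $\lambda<1$ is recorded at the start of the analysis.
Listing it here loses nothing, since no stepsize is admissible there when
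$\lambda=1$. The smoothness hypothesis is also that of \cite{WL}.

\begin{assumption}\label{asp:smooth}
The functions $f_i^{[j]}$ are differentiable, and every bounded set containing
$\Snp$ admits a constant $L$ such that
$\frac1l\sum_{j=1}^l\norm{\nabla f_i^{[j]}(X)-\nabla f_i^{[j]}(Z)}_{\mathrm F}^2
\le L^2\norm{X-Z}_{\mathrm F}^2$ for all $i\in[d]$ and all $X,Z$ in that set.
\end{assumption}

\subsection{Existing Works}

We know of no proof of the theorem other than the original one. We describe it
first, and then the analyses of related algorithms that are closest to ours.

\paragraph{The original proof.}
The argument of \cite{WL} bounds the iterates by an induction on five estimates,
supported by four lemmas. It then quotes the rate from the Euclidean theory of
Sun, Lu and Hong \cite{SLH}, and converts it into a bound on the stationarity gap
by a coercivity lemma. The quoted result concerns gradients, whereas the
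direction followed by VRSGT is in general not a gradient
(see Subsection~\ref{subsec:gradient}). That step therefore needs a further
argument.

\paragraph{Analyses based on merit functions.}
For deterministic relatives of VRSGT, descent is established for a penalized merit
function. DESTINY \cite{DESTINY} and RF-EXTRA \cite{RFEXTRA} use an approximate
augmented Lagrangian, and DRFGT \cite{DRFGT} uses the merit function of Ablin,
Vary, Gao and Absil \cite{Ablin}. This route requires the smoothness of the merit
function and a comparison of its gradient with the search direction. A separate
lemma keeps the iterates near $\Snp$.

\paragraph{Analyses based on the decay of infeasibility.}
Zhang, Hu, Lai, Lin and Wen \cite{Zhang} analyze a centralized landing method by
treating the constraint violation like a consensus error, which decays linearly
up to a perturbation. Li and Hu \cite{PLADOS} develop this view for a
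decentralized stochastic method with $C^2$ losses and without tracking or variance
reduction. They measure descent at the polar projection of the network average,
using an expansion of the projection with a second-order remainder. We use both
the decay of infeasibility and descent at the projected point, and claim neither
idea as new.

\paragraph{Tools from the Euclidean setting.}
Closing a cycle of inequalities between norms of whole sequences is the
small-gain method, applied to gradient tracking by Nedi\'c, Olshevsky and Shi
\cite{NOS}. Our variance computation is the standard one for the SARAH and SPIDER
estimators \cite{SARAH,SPIDER}, whose decentralized versions are analyzed in
\cite{SLH,XKK}. Everything we need from these works is proved below.

\subsection{Our Contributions}

The proof differs from the original in three ways; see also Table~\ref{tb:compare}.

\begin{enumerate}
\item We keep a cancellation in the expansion of the constraint violation, so
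that to first order in the stepsize it is driven only by the \emph{error} in the
search direction. A single recursion then both confines the iterates and gives
their rate of approach to $\Snp$. It replaces the case analysis and the
coercivity lemma of \cite{WL}.

\item One differentiation of the polar decomposition shows that the search
direction is a gradient up to a multiple of the constraint violation. Descent
then follows from the mean value theorem. The potential contains no penalty term,
and no Lipschitz constant of its gradient is needed.

\item The resulting Theorem~\ref{thm:main} has one condition on the stepsize,
covers the whole parameter range of \cite{WL}, and has an explicit constant with
three terms.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tb:compare}
\begin{tabular}{l|c|c}
\toprule
 & Wang and Liu \cite{WL} & This work\\
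\midrule
Lemmas and propositions & 7 & 4\\
Imported convergence theorem & \cite[Theorem 1]{SLH} & none\\
Upper bounds on the stepsize & 9 & 1\\
Lower bounds on the penalty parameter & 6 & 3\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and
norm, $\norm{\cdot}_2$ for the spectral norm, and $\sym(B)=(B+B\zz)/2$. A bold
letter $\bfY$ denotes a stack of $d$ blocks $Y_i\in\Rnp$, and for stacks the norm
is \emph{normalized}: $\norm{\bfY}^2:=\frac1d\sum_i\norm{Y_i}^2$. The mean block is
$\bar Y$, and $\bar\bfY$ is the stack of $d$ copies of $\bar Y$. Thus
$\norm{\bfY}^2=\norm{\bar Y}^2+\norm{\bfY-\bar\bfY}^2$.

\section{Algorithm Description}

This section recalls VRSGT from \cite{WL} and states the two properties of its
search direction on which our proof rests.

\subsection{Search Directions}

Let $Q(X):=X\zz X-I_p$ and $E(X):=XQ(X)$. For a penalty parameter $\beta>0$, the
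direction attached to a sample is $H_i^{[j]}:=G_i^{[j]}+\beta E$, where
\[
G_i^{[j]}(X):=\nabla f_i^{[j]}(X)\bigl(I_p-\tfrac12Q(X)\bigr)
-X\sym\bigl(X\zz\nabla f_i^{[j]}(X)\bigr).
\]
Averaging over $j$ gives $G_i$ and $H_i$, and averaging these over $i$ gives $G$
and $H$. The stack with blocks $H_i(X_i)$ is $\bfH(\bfX)$. On $\Snp$ the map $G$
is the Riemannian gradient of $f$, and progress is measured by
\[
\gap(\bfX):=\norm{G(\bar X)}^2+\norm{\bfX-\bar\bfX}^2+\norm{Q(\bar X)}^2 .
\]

We keep the following sets and constants of \cite{WL}:
\begin{gather*}
\cR:=\{X\mid\norm{Q(X)}\le1/6\},\qquad
\cB:=\{X\mid\norm{X}\le\sqrt{7dp/6}+\sqrt d\},\\
M:=\max_{X\in\cR}\norm{\nabla f(X)},\qquad
M_G:=\max_{i,j}\max_{X\in\cB}\norm{G_i^{[j]}(X)},\qquad
\hL:=L_G+\beta L_E .
\end{gather*}
Here $L_G$ is the least common Lipschitz constant of the maps $G_i^{[j]}$ on $\cB$,
which is finite by Assumption~\ref{asp:smooth}, and $L_E$ is the Lipschitz
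constant of $E$ on $\cB$. So each $H_i$ is $\hL$-Lipschitz on $\cB$. A matrix $X$
with a single nonzero entry, equal to $2$, lies in $\cB$ and satisfies $E(X)=3X$.
Since $E(0)=0$, this shows that
\begin{equation}\label{eq:Lhat}
\hL\ge3\beta .
\end{equation}
For $X\in\cR$ the eigenvalues of $X\zz X$ lie in $[5/6,7/6]$, whence
\begin{equation}\label{eq:R}
\norm{X}\le\sqrt{7p/6},\qquad \norm{X}_2\le\tfrac98,\qquad
\norm{E(X)}\le\tfrac98\norm{Q(X)}.
\end{equation}

\subsection{Gradient Approximation}\label{subsec:gradient}

The field $H$ need not be a gradient. For $n=2$, $p=1$ and $f(x)=x_1^2/2$, its
Jacobian has off-diagonal entries $(2\beta-1)x_1x_2$ and $(2\beta-2)x_1x_2$.
We compare it instead with the gradient of
\[
\phi(X):=f(P(X)),\qquad P(X):=X(X\zz X)^{-1/2}\in\Snp ,
\]
which is defined and differentiable on the matrices of full column rank.

\begin{lemma}\label{le:geometry}
Let Assumption~\ref{asp:smooth} hold and $\beta\ge4\max\{M,M_G\}$.
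\begin{enumerate}
\item[(i)] If $\norm{Q(X)}\le1/2$, then $X\in\cB$ and
$\norm{\nabla\phi(X)-H(X)}\le\hL\norm{Q(X)}$.
\item[(ii)] If $X\in\cR$ and $0<\eta\beta\le1/3$, then for every $V\in\Rnp$,
\[
\norm{Q(X-\eta V)}\le\bigl(1-\tfrac34\eta\beta\bigr)\norm{Q(X)}
+\tfrac94\eta\norm{V-H(X)}+\eta^2\norm{V}^2 .
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{apx:geometry} contains the proof. Part (ii) says that a step along an
approximation of $-H$ contracts the constraint violation up to small terms.
Part (i) says that, when the violation is small, such a step is nearly a gradient
step for $\phi$.

\subsection{The VRSGT Iteration}

The inputs are a point $\Xinit$, a stepsize $\eta$, a batch size $\tau$ and an
inner loop length $q$. We number outer and inner iterations with one counter
$s=0,1,\dotsc$. All blocks $X_{i,0}$ of $\bfX_0$ equal $\Xinit$, and
$\bfS_0=\bfD_0=\bfH(\bfX_0)$.

\paragraph{Step 1: $\bfX$-update.}
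Set $\bfX_{s+1}=\bfW(\bfX_s-\eta\bfD_s)$.

\paragraph{Step 2: $\bfS$-update.}
If $q+1$ divides $s$ (an outer iteration), set $\bfS_{s+1}=\bfH(\bfX_{s+1})$.
Otherwise (an inner iteration), agent $i$ takes a fresh batch $\cC_{i,s}$ of $\tau$
independent uniform indices from $[l]$ and sets
\[
S_{i,s+1}=S_{i,s}+\frac1\tau\sum_{j\in\cC_{i,s}}
\bigl(H_i^{[j]}(X_{i,s+1})-H_i^{[j]}(X_{i,s})\bigr).
\]
It does not matter whether different agents share a batch.

\paragraph{Step 3: $\bfD$-update.}
Set $\bfD_{s+1}=\bfW\bfD_s+\bfS_{s+1}-\bfS_s$.

\medskip
The doubly indexed iterates of \cite[Algorithm 1]{WL} are
$\bfX^{(k,0)}=\bfX_{k(q+1)}$ for $k\ge0$, and $\bfX^{(k,t)}=\bfX_{(k-1)(q+1)+t}$
for $k\ge1$ and $1\le t\le q+1$. Those with $k\le K$ and $t\le q$ are exactly
$\bfX_0,\dotsc,\bfX_{K(q+1)}$.

\section{Convergence Analysis}

The thresholds for the parameters are
\[
\underline\beta:=\max\{1,\,4M,\,64(q+1)M_G\},\qquad
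\bar\eta:=\frac{(1-\lambda)^2\beta}{48\hL^2}.
\]
With $\Delta:=f(P(\Xinit))-\min_{\Snp}f$, the constant in the rate is
\[
C:=89\left(\frac{\Delta}{\eta}+\frac{\hL^2}{\eta\beta}\norm{Q(\Xinit)}^2
+\frac1d\sum_{i=1}^d\norm{G_i(\Xinit)-G(\Xinit)}^2\right).
\]
The following theorem is proved in Appendix~\ref{apx:convergence}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asp:network} and \ref{asp:smooth}, run VRSGT with
$\Xinit\in\cR$, $\beta\ge\underline\beta$, $0<\eta\le\bar\eta$ and $1\le q\le\tau$.
Then $\sum_{s=0}^\infty\bE[\gap(\bfX_s)]\le C$. In particular, if
$\tau=q=\sqrt l$, then for every $K\ge1$,
\[
\min_{\substack{k=0,\dotsc,K\\ t=0,\dotsc,q}}
\bE\bigl[\gap(\bfX^{(k,t)})\bigr]\le\frac{C}{\sqrt l\,K}.
\]
\end{theorem}

\paragraph{The parameter range.}
Every pair $(\beta,\eta)$ admitted in \cite[Theorem 3.1]{WL} is admitted here.
Among the conditions imposed there are $\beta>1$, $\beta>(6+21M)/5$ and
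$\beta>72(4+3(2q+1)M_G)/5$, which imply $\beta\ge\underline\beta$ because $q\ge1$.
The eighth stepsize condition there reads
\[
\eta<\frac{1-\lambda^2}{\bigl(96\frac{1+\lambda^2}{1-\lambda^2}+18\bigr)\hL^2}.
\]
As $(1+\lambda)^2\le2(1+\lambda^2)$, it gives
$\eta<(1-\lambda)^2/(48\hL^2)\le\bar\eta$.

\paragraph{The constant.}
Our $C$ is not the expression printed in \cite{WL}, and some change is necessary.
That expression is $f(\Xinit)-\min_{\cB}f$ times a factor of at least
$8\hL^2/\eta$. It vanishes for $n=p=l=1$, $d=2$ and $f_1(x)=-f_2(x)=x$. But if
$\Xinit\in\cR$ is infeasible, $K$ and $\beta$ are fixed, and $\eta$ is small, then
$\bfX_0,\dotsc,\bfX_{K(q+1)}$ are all close to $\bfX_0$ and have positive gaps.
Our constant accounts for the initial infeasibility, and its coefficients are
still $O(\hL^2/\eta)$.

\paragraph{Complexity.}
For $\tau=q=\sqrt l$, an iterate with expected gap at most $\epsilon$ occurs within
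$O(C/\epsilon)$ rounds of communication. These use $O(d\sqrt l\,C/\epsilon)$
samples beyond the initial full evaluations. These are the bounds of \cite{WL},
where $C$ is absorbed in the $O$-notation. In both papers the threshold for $\beta$
grows with $q$, so $C$ is not uniform in $l$.

\section{Concluding Remarks}

The convergence of VRSGT follows from the two inequalities of
Lemma~\ref{le:geometry} and the usual recursions for tracking and recursive
sampling. Since the expected gaps are summable, the proof also shows that
$\gap(\bfX_s)\to0$ almost surely. The factor $q+1$ in $\underline\beta$ is needed
only once, to bound the sampling error on every sample path in
Proposition~\ref{prop:bound}. A guarantee with constants independent of $l$ would
have to replace that step, perhaps by an estimate that holds with high probability.

\begin{appendices}

\section{Proof of Lemma \ref{le:geometry}}\label{apx:geometry}

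\begin{proof}[\bf Proof of Lemma \ref{le:geometry}]
Write $Q=Q(X)$.

(i) Let $X=U\Sigma$ with $U=P(X)$ and $\Sigma=(X\zz X)^{1/2}$. Since
$|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have
$\norm{X-U}=\norm{\Sigma-I_p}\le\norm{Q}\le1/2$. Hence $X,U\in\cB$, and the
eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

Differentiating $X=U\Sigma$ in a direction $Z$ gives $Z=\dot U\Sigma+U\dot\Sigma$
with $\dot\Sigma$ symmetric. Both $T=\dot U$ and $T=G(U)$ satisfy
$\sym(U\zz T)=0$, so they are orthogonal to $UB$ for every symmetric $B$.
In particular, $\ip{T,Z}=\ip{T,\dot U\Sigma}$. The first choice of $T$ yields
$\norm{\dot U}\le2\norm{Z}$, and the second yields the last equality in
\[
\ip{\nabla\phi(X),Z}=\ip{\nabla f(U),\dot U}=\ip{G(U),\dot U}
=\ip{G(U),Z}-\ip{G(U),\dot U(\Sigma-I_p)} .
\]
Thus $\norm{\nabla\phi(X)-G(U)}\le2M_G\norm{Q}$. Also
$\norm{G(U)-H(X)}\le(L_G+\frac32\beta)\norm{Q}$. Adding the two bounds proves (i),
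because $2M_G+\frac32\beta\le2\beta\le\beta L_E$.

(ii) Let $A=X\zz\nabla f(X)$. Then
$X\zz G(X)=(A-\sym(A))-\frac12AQ-Q\sym(A)$, and the skew-symmetric term
$A-\sym(A)$ disappears under $\sym$. Therefore
\begin{align*}
Q(X-\eta V)&=Q-2\eta\sym(X\zz V)+\eta^2V\zz V\\
&=(I_p-2\eta\beta X\zz X)Q+\eta\sym\bigl(AQ+2Q\sym(A)\bigr)\\
&\qquad-2\eta\sym\bigl(X\zz(V-H(X))\bigr)+\eta^2V\zz V .
\end{align*}
The eigenvalues of $I_p-2\eta\beta X\zz X$ lie in $[0,1-\frac53\eta\beta]$. By
\eqref{eq:R} we have $\norm{A}\le\frac98M\le\frac9{32}\beta$, so the second term has
norm at most $\frac{27}{32}\eta\beta\norm{Q}$. The third has norm at most
$\frac94\eta\norm{V-H(X)}$. The claim follows from
$\frac53-\frac{27}{32}\ge\frac34$.
\end{proof}

\section{Convergence Analysis}\label{apx:convergence}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. Put
$\alpha:=\frac34\eta\beta$ and $\theta:=\eta\hL/(1-\lambda)^2$. By
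\eqref{eq:Lhat} and $\eta\le\bar\eta$,
\begin{equation}\label{eq:theta}
\eta\beta\le\eta\hL\le\theta\le\frac{\beta}{48\hL}\le\frac1{48}.
\end{equation}
We follow these scalar sequences:
\begin{itemize}
\item the speed $v_s:=\norm{\bar S_s}$ and the constraint violation
$r_s:=\norm{Q(\bar X_s)}$;
\item the consensus errors $c_s:=\norm{\bfX_s-\bar\bfX_s}$ and
$y_s:=\norm{\bfD_s-\bar\bfD_s}$;
\item the sampling error $e_s:=\norm{\bfS_s-\bfH(\bfX_s)}$ and the combined error
$\xi_s:=e_s+\hL c_s$.
\end{itemize}
Averaging Steps 1 and 3 gives $\bar D_s=\bar S_s$ and
$\bar X_{s+1}=\bar X_s-\eta\bar S_s$. Since $(I_d-J)W=(W-J)(I_d-J)$, subtracting
the averages gives
\begin{equation}\label{eq:consensus}
c_0=0,\qquad c_{s+1}\le\lambda c_s+\eta y_s,\qquad
y_{s+1}\le\lambda y_s+\norm{\bfS_{s+1}-\bfS_s}.
\end{equation}
The block $\Gamma_{i,s}:=S_{i,s}-H_i(X_{i,s})$ vanishes at $s=0$ and after each
outer iteration. In each of the $q$ inner iterations that follow, the penalty terms
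cancel. With $Z_{i,s}^{[j]}:=G_i^{[j]}(X_{i,s+1})-G_i^{[j]}(X_{i,s})$, this leaves
\begin{equation}\label{eq:sampling}
\Gamma_{i,s+1}=\Gamma_{i,s}+\frac1\tau\sum_{j\in\cC_{i,s}}Z_{i,s}^{[j]}
-\frac1l\sum_{j=1}^lZ_{i,s}^{[j]} .
\end{equation}

We first use these recursions on a single sample path.

\begin{proposition}\label{prop:bound}
For every realization of the batches and every $s\ge0$,
\begin{equation}\label{eq:invariant}
r_s\le1/6\qquad\text{and}\qquad\hL c_s\le\beta/96 .
\end{equation}
Moreover, all $X_{i,s}$ lie in $\cB$, $v_s\le\norm{\bfS_s}\le\beta/4$, and
\begin{gather}
\norm{\bar S_s-H(\bar X_s)}\le\norm{\bfS_s-\bfH(\bar\bfX_s)}\le\xi_s,
\label{eq:xi}\\
r_{s+1}\le(1-\alpha)r_s+\alpha\bigl(3\xi_s/\beta+\eta v_s/3\bigr).
\label{eq:feasibility}
\end{gather}
\end{proposition}

\begin{proof}
The bounds \eqref{eq:invariant} hold for $s=0$. Assuming them for all $s\le N$, we
derive the other claims for $s\le N$ and then \eqref{eq:invariant} for $s=N+1$.

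Let $s\le N$. As $c_s\le1$, we have $\norm{X_{i,s}-\bar X_s}\le\sqrt d$, so
$X_{i,s}\in\cB$ by \eqref{eq:R}. The Lipschitz continuity of the $H_i$ now gives
\eqref{eq:xi}. Sum \eqref{eq:sampling} from the last outer iteration. There are at
most $q$ batch averages, each of norm at most $2M_G$, and the full averages
telescope to a difference of two values of $G_i$. Hence
$e_s\le2(q+1)M_G\le\beta/32$ and $\xi_s\le\beta/24$. Consequently,
\[
\norm{\bfS_s}\le\xi_s+M_G+\beta\norm{E(\bar X_s)}
\le\Bigl(\frac1{24}+\frac1{128}+\frac3{16}\Bigr)\beta\le\frac\beta4 .
\]
In particular $\eta^2v_s^2\le\alpha\eta v_s/3$, so Lemma~\ref{le:geometry}(ii) with
$X=\bar X_s$ and $V=\bar S_s$ gives \eqref{eq:feasibility}.

The last bracket in \eqref{eq:feasibility} is at most $1/8+\eta\beta/12\le1/6$, so
$r_{N+1}\le1/6$. Next, $y_0\le\beta/4$ and $y_{s+1}\le\lambda y_s+\beta/2$ for
$s<N$, so $y_N\le\beta/(2(1-\lambda))$. By \eqref{eq:consensus} and
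\eqref{eq:theta},
$\hL c_{N+1}\le\lambda\beta/96+(1-\lambda)\theta\beta/2\le\beta/96$.
\end{proof}

We now use the same recursions in mean square. Fix $N\ge0$, and for a random
sequence $a$ let $\tn{a}:=\bigl(\sum_{s=0}^N\bE[a_s^2]\bigr)^{1/2}$. This norm is
finite for all our sequences, since there are finitely many sample paths up to time
$N$. Sequences specified only for $s<N$ are extended by zero.

\begin{lemma}\label{le:filter}
Let $a$ and $w$ be nonnegative sequences, with $a_0$ deterministic, and let
$0<\rho\le1$. If $a_{s+1}\le(1-\rho)a_s+\rho w_s$ for $s<N$, then
$\tn{a}\le a_0/\sqrt\rho+\tn{w}$.
\end{lemma}

\begin{proof}
By convexity, $a_{s+1}^2\le(1-\rho)a_s^2+\rho w_s^2$. Summing over $s<N$ and taking
expectations gives $\rho\tn{a}^2\le a_0^2+\rho\tn{w}^2$.
\end{proof}

The quantity $\delta_s:=\xi_s+\hL r_s+4\theta v_s$ will bound the difference between
$\bar S_s$ and $\nabla\phi$ along the $s$-th step. Up to initial terms, it is at
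most half the speed in mean square.

\begin{proposition}\label{prop:error}
We have $\tn{\delta}\le\hL r_0/\sqrt\alpha+\frac12\bigl(\tn{v}+y_0\bigr)$.
\end{proposition}

\begin{proof}
\emph{Sampling.} Given the batches drawn before an inner iteration $s$, the matrices
$\Gamma_{i,s}$, $\bfX_s$ and $\bfX_{s+1}$ are fixed. The increment in
\eqref{eq:sampling} is then the mean of $\tau$ independent centered terms, each with
second moment at most $\hL^2\norm{X_{i,s+1}-X_{i,s}}^2$. So
\[
\bE[e_{s+1}^2]\le\bE[e_s^2]+\frac{\hL^2}{\tau}\bE\norm{\bfX_{s+1}-\bfX_s}^2 .
\]
Because the error is reset in outer iterations, each increment enters at most
$q\le\tau$ terms of $\tn{e}^2$. Since
$\norm{\bfX_{s+1}-\bfX_s}\le c_{s+1}+c_s+\eta v_s$, we get
\begin{equation}\label{eq:e}
\tn{e}\le2\hL\tn{c}+\theta\tn{v}.
\end{equation}

\emph{Consensus.} By \eqref{eq:xi},
$\norm{\bfS_{s+1}-\bfS_s}\le\xi_{s+1}+\xi_s+\theta v_s$. Applying
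Lemma~\ref{le:filter} with $\rho=1-\lambda$ to both recursions in
\eqref{eq:consensus} yields
\begin{equation}\label{eq:c}
\hL\tn{c}\le\frac{\eta\hL}{1-\lambda}\tn{y}
\le\theta\bigl(y_0+2\tn{\xi}+\theta\tn{v}\bigr).
\end{equation}
Together, \eqref{eq:e} and \eqref{eq:c} give
$\tn{\xi}\le\theta\tn{v}+3\theta(y_0+2\tn{\xi}+\theta\tn{v})$. As $\theta\le1/48$,
it follows that $\tn{\xi}\le4\theta(\tn{v}+y_0)$.

\emph{Feasibility.} Lemma~\ref{le:filter} applied to \eqref{eq:feasibility} gives
$\tn{r}\le r_0/\sqrt\alpha+3\tn{\xi}/\beta+\eta\tn{v}/3$. Using $\hL\ge\beta$, we
conclude that
\[
\tn{\delta}\le\frac{\hL r_0}{\sqrt\alpha}+\frac{4\hL}{\beta}\tn{\xi}+5\theta\tn{v}
\le\frac{\hL r_0}{\sqrt\alpha}+\frac{21\theta\hL}{\beta}\bigl(\tn{v}+y_0\bigr),
\]
and $21\theta\hL/\beta\le21/48<1/2$ by \eqref{eq:theta}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $Y$ lie on the segment from $\bar X_s$ to $\bar X_{s+1}$. Then
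$\norm{Y-\bar X_s}\le\eta v_s\le1/192$, so \eqref{eq:R} gives
$\norm{Q(Y)}\le r_s+3\eta v_s\le1/2$. By Lemma~\ref{le:geometry}(i) and
\eqref{eq:xi},
\[
\norm{\nabla\phi(Y)-\bar S_s}\le\hL\norm{Q(Y)}+\norm{H(Y)-H(\bar X_s)}+\xi_s
\le\hL r_s+4\eta\hL v_s+\xi_s\le\delta_s .
\]
The mean value theorem provides such a $Y$ with
\[
\phi(\bar X_s)-\phi(\bar X_{s+1})=\eta\ip{\nabla\phi(Y),\bar S_s}
\ge\eta(v_s^2-v_s\delta_s)\ge\frac\eta2(v_s^2-\delta_s^2).
\]
Sum over $s\le N$ and take expectations. Since $\phi\ge\min_{\Snp}f$, we obtain
$\tn{v}\le\sqrt{2\Delta/\eta}+\tn{\delta}$. Inserting this into
Proposition~\ref{prop:error} gives
\[
\tn{\delta}\le\sqrt{2\Delta/\eta}+2\hL r_0/\sqrt\alpha+y_0 .
\]

By \eqref{eq:R} and \eqref{eq:xi},
$\norm{G(\bar X_s)}\le v_s+\xi_s+\frac98\beta r_s$. As $\hL\ge3\beta\ge3$, this implies
$\gap(\bfX_s)^{1/2}\le\norm{G(\bar X_s)}+c_s+r_s\le v_s+2\delta_s$. Hence, by the
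Cauchy--Schwarz inequality,
\[
\sum_{s=0}^N\bE[\gap(\bfX_s)]
\le\left(4\sqrt{\frac{2\Delta}{\eta}}+\frac{6\hL r_0}{\sqrt\alpha}+3y_0\right)^2
\le(32+48+9)\left(\frac\Delta\eta+\frac{\hL^2r_0^2}{\eta\beta}+y_0^2\right).
\]
The right-hand side equals $C$, because the blocks of $\bfD_0-\bar\bfD_0$ are
$G_i(\Xinit)-G(\Xinit)$. Letting $N\to\infty$ proves the first assertion. For
$q=\sqrt l$ and $N=K(q+1)$ the sum has more than $\sqrt l\,K$ terms, which proves
the second.
\end{proof}

\end{appendices}

\end{document}
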